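# The Dispersion–Condensation Transition of Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barcode of an evolving point cloud is often seen to pass from many comparable bars to a few dominant ones. We prove that, for $N$ independent trajectories of any Morse–Smale or Morse–Bott–Smale gradient flow, this passage has a sharp threshold, and we compute it. The critical time is $(\log N)/\kappa$, where $\kappa$ is an explicit function of the Hessian spectra at the critical points. Before this time, the persistent entropy in degrees $0$ and $1$ is of order $\log N$, and generically its coefficient is an explicit piecewise linear function of time that can jump. After it, the degree-one entropy converges to the finite entropy of a limiting graph, provided the barcode of that graph is nonempty. No bars are truncated. In a solvable convolutional model, the circle of learned filters emerges through a first-order transition at time $(\log N)/(\alpha_1-\alpha_3)$, where the $\alpha_i$ are the eigenvalues of the label-weighted patch covariance.

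## 1 Introduction

A change of regime deserves the name of phase transition when it becomes abrupt as the system grows. One then wants to prove that a threshold exists and to compute it from the rules of the system. For transitions observed through the persistent homology of evolving data, the evidence on both points has been mostly numerical.

A standard observable in such studies is persistent entropy, the Shannon entropy of the normalized bar lifetimes [2]. Gutiérrez-del-Pozo, Rucco and Paluzo-Hidalgo [1] isolated a pattern to which it responds. A barcode is first *dispersed*, with its mass spread over many bars, and later *condensed*, with almost all its mass on a few. They proved that these two properties, taken as hypotheses, force an entropy gap. They checked the hypotheses numerically for network training and for the Kuramoto and Vicsek models, always with time as the control parameter. Their theorem does not say that a given dynamics produces the two regimes, that the passage is sharp, or when it happens.

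Existing limit theorems do not answer these questions. The growth of total persistence is known for samples from a fixed distribution [4, 5, 6, 7]. Thomas [8] proved a strong law for the persistent entropy of a fixed stationary process. Murugan [9] showed that the entropy is monotone under a flow on diagrams that deletes short bars. On the dynamical side, Dang and Rivière [10] described how a Morse–Smale gradient flow transports a density, as seen by fixed smooth test functions. In our problem the distribution degenerates while the sample grows, and the entropy depends on all scales down to the spacing of the points.

The main example in [1] is the circle that Gabrielsson and Carlsson [3] found among trained $3\times3$ convolutional filters. The experiments of [1] indicate that it appears abruptly, at a time that depends on the dataset. Our aim is to derive this kind of behaviour from the dynamics, for generic gradient flows.

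**Contributions of this work.** First, we locate the transition. At a critical point $z$, let $u(z)$ be the sum of the expansion rates of the flow. Let $\gamma_1(z)\le\dots\le\gamma_d(z)$ be the contraction rates, with a zero for each direction that does not contract. The critical time is $(\log N)/\kappa$, where
$$\kappa=\min_z\ \min_{2\le j\le d}\Big[u(z)+\frac{\gamma_1(z)+\dots+\gamma_j(z)}{j-1}\Big].$$

Second, we determine the entropy on both sides. At an earlier time $t$ it is, generically and to leading order, $\log N-t\,u(z)$, where $z$ solves an explicit maximization problem (Theorem 1). At later times the degree-one barcode condenses onto that of a graph made of minima and unstable curves (Theorem 2). No linearization or non-resonance hypothesis is needed.

Third, we solve two examples. One is a convolutional model in which the circle of filters appears with a jump of the entropy. In the other, the entropy falls, jumps back up, and then collapses.

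Several ideas in the proofs are borrowed. Bars are compared with covering numbers as in [6, 11], relative neighbourhood graphs control degree one as in [12], and isolated small cycles give lower bounds as in [15]. Proposition 4 adapts the covering argument of Douady and Oesterlé [13] to spaces of trajectories, and its volume bound is a global form of the Bowen–Ruelle volume lemma [21]. It rests on the classical link between transversality and solvability of the linearized equation [14].

## 2 Background

We fix notation and state the standard results that are used. The positive constants $C,c$ may change from line to line and never depend on $N$.

### 2.1 Persistent Homology

For a compact subset $Y$ of a Euclidean space, $\mathrm{VR}_r(Y)$ is the complex of its finite subsets of diameter at most $r$. We write $D_k(Y)$ for the degree-$k$ barcode over a fixed field, with the infinite bar in degree $0$ removed. Let $n_k(Y,\ell)$ be the number of bars longer than $\ell$. Let $\operatorname{cov}(Y,\ell)$ be the least number of sets of diameter at most $\ell$ that cover $Y$, and let $Y^\ell$ be the closed $\ell$-neighbourhood of $Y$.

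The bottleneck distance between $D_k(Y)$ and $D_k(Y')$ is at most twice the Hausdorff distance $d_H(Y,Y')$ [16]. Hence
$$n_k\big(Y,\ell+4d_H(Y,Y')\big)\le n_k(Y',\ell)\qquad(\ell\ge0).\tag{1}$$
A submodule or quotient of a persistence module with finitely many bars has at most as many bars [17].

### 2.2 Persistent Entropy

For a barcode $D$ with lifetimes $\ell_1\ge\ell_2\ge\cdots$ and total persistence $L(D)=\sum_i\ell_i\in(0,\infty)$, put
$$p_i=\ell_i/L(D),\qquad \operatorname{PE}(D)=-\sum_ip_i\log p_i .$$

### 2.3 Gradient Flows

Let $M$ be a closed Riemannian manifold of dimension $d\ge2$, smoothly embedded in a Euclidean space. Barcodes use the Euclidean distance. In dynamical estimates we use the Riemannian distance, which is equivalent.

Let $f:M\to\mathbb R$ be smooth, with critical set $\mathcal C$, and let $\varphi_t$ be the flow of $-\nabla f$. We assume the following throughout.

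**Definition 1 (Morse–Bott–Smale flow).** The components of $\mathcal C$ are submanifolds, and the Hessian is nondegenerate in their normal directions. For every $z\in\mathcal C$ and every component $Z$ of $\mathcal C$, the unstable manifold $W^u(z)$ is transverse to the stable manifold $W^s(Z)$.

When $\mathcal C$ is finite this is the Morse–Smale condition, which is generic among gradient fields [18]. We use four standard facts [19, 20].

- **(G1)** Every orbit converges exponentially to a critical point in both time directions. Under $\mathrm d\varphi_t$, vectors tangent to $W^s(Z)$ stay bounded as $t\to+\infty$. Vectors tangent to $W^u(z)$ are $O(e^{-c_0|t|})$ as $t\to-\infty$, with a uniform $c_0>0$.
- **(G2)** Every local minimum is Lyapunov stable.
- **(G3)** The time that an orbit spends outside a given neighbourhood of $\mathcal C$ is uniformly bounded.
- **(G4)** The map $\varphi_1$ has zero topological entropy. Thus, for $\varepsilon,\delta>0$ and large $t$, one can partition $M$ into at most $e^{\varepsilon t}$ Borel sets whose images under $\varphi_0,\varphi_1,\dots,\varphi_t$ have diameter at most $\delta$.

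For $x\in M$, let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $-\operatorname{Hess}f(x)$. Define the continuous functions
$$u=\sum_i\max(\lambda_i,0),\qquad\gamma_i=\max(-\lambda_i,0),\qquad\Gamma_j=\gamma_1+\dots+\gamma_j,\qquad\Gamma_0=0 .$$
When $t$ is understood, we write $\bar g(x)=\frac1t\int_0^tg(\varphi_sx)\,ds$.

## 3 Estimates on barcodes and trajectories

This section is deterministic. We first bound the number of bars of a point set, and then describe the sets that the flow produces.

### 3.1 Counting Bars

Let $Y$ be finite. Order its edges by length, breaking ties arbitrarily. Call $xy$ *essential* if there is no $y'$ such that both $xy'$ and $yy'$ precede $xy$. Two essential edges at a vertex form an angle of at least $60^\circ$, since otherwise the third side would be strictly shorter than the later edge. The essential edges therefore form a graph of bounded degree. Every other edge is homologous, at its own scale, to a path of two earlier edges.

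Say that a graph $G$ on $Y$ *generates with delay $\ell$* if every edge $xy$ is homologous, within $\mathrm{VR}_{|xy|+\ell}(Y)$, to a path of $G$. In that case
$$n_1(Y,\ell)\le\beta_1(G).\tag{2}$$
Indeed, the images of $H_1(G\cap\mathrm{VR}_r)$ in $H_1(\mathrm{VR}_r)$ form a module with at most $\beta_1(G)$ bars. It contains the module formed by the images of $H_1(\mathrm{VR}_{r-\ell})$, which has $n_1(Y,\ell)$ bars.

**Lemma 1 (Bars and coverings).** *For finite $Y$ and $k\in\{0,1\}$, the barcode $D_k(Y)$ has at most $C|Y|$ bars, and $n_k(Y,4\ell)\le C\operatorname{cov}(Y,\ell)$.*

*Proof.* The first claim is clear for $k=0$. For $k=1$ it follows from (2), because the essential edges generate with delay $0$. For the second claim, keep one point of $Y$ in each set of a cover and apply (1). ∎

On a curve, Lemma 1 allows about $1/\ell$ bars longer than $\ell$. Condensation requires a better bound.

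**Lemma 2 (Bars along curves).** *Let $0<\eta\le1$. Let $\Sigma$ be a compact smooth embedded curve, possibly with boundary, whose length and number of components are at most $R$. Suppose that its curvature is at most $1/\eta$, and that any two of its points at distance at most $\eta$ are joined by a subarc of total curvature at most $1$. Then, for every finite $Y$ and $0<\zeta\le\eta/4$,*
$$n_1(Y,2\zeta^2/\eta)\le C\big(R/\zeta+|Y\setminus\Sigma|\big).$$

*Proof.* Cut $\Sigma$ into at most $CR/\zeta$ arcs of length at most $\zeta$, called cells. A point of $Y$ is *regular* if it lies on $\Sigma$ and has a point of $Y$ on each side within its cell. Partition the directions into boundedly many classes of angular diameter at most $30^\circ$. Let $G$ consist of:

1. the edges between consecutive points of a cell;
2. the essential edges with an endpoint that is not regular;
3. for each cell $I$ and each class, the first essential edge $x'y'$, if there is one, with $x'\in I$ regular, $|x'y'|>\eta$, and the direction of $y'-x'$ in that class.

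The first family is a forest, so $\beta_1(G)\le C(R/\zeta+|Y\setminus\Sigma|)$. We show by induction on the edges that $G$ generates with delay $2\zeta^2/\eta$. Only an essential edge $xy$ with regular endpoints needs attention.

Suppose $|xy|\le\eta$. Every interior point of the subarc joining $x$ to $y$ is closer to both than they are to each other. So this subarc contains no other point of $Y$. Since $x$ is regular, $xy$ belongs to the first family.

Suppose $|xy|>\eta$. Let $x'y'$ be the edge selected for the cell $I$ of $x$ and the class of $y-x$. The two neighbours of $x'$ in $I$ are at least as far from $y'$ as $x'$ is, because $x'y'$ is essential. Hence the distance to $y'$ has a critical point on $I$ with value at most $|x'y'|\le|xy|$. Its second derivative along $I$ is at most $3/\eta$ in absolute value. Thus all of $I$ lies within $|xy|+2\zeta^2/\eta$ of $y'$.

The angle condition gives $|yy'|\le|xy|-|x'y'|/3+\zeta<|xy|$. At scale $|xy|+2\zeta^2/\eta$, the edge $xy$ is therefore homologous to the path that runs along $I$ from $x$ to $x'$, then to $y'$, then to $y$. The last edge is trivial or precedes $xy$, so the induction hypothesis applies to it. ∎

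### 3.2 Following Trajectories

An orbit may linger near several critical points in turn. We show that the rates of these visits add up.

**Lemma 3 (Linearized equation).** *Fix $0<\varepsilon<c_0$. Along an orbit $x_s=\varphi_sx$, put $A_s=e^{-\varepsilon}\mathrm d\varphi_1(x_s)$. There is $C_0\ge1$, independent of $x$ and $n$, such that every system*
$$v_s-A_{s-1}v_{s-1}=g_s\in T_{x_s}M\qquad(1\le s\le n)$$
*has a solution with $\max|v_s|\le C_0\max|g_s|$.*

*Proof.* For a finitely supported sequence $(\xi_s)_{s\in\mathbb Z}$ of vectors along an orbit, put $(\mathcal L\xi)_s=\xi_s-A_s^*\xi_{s+1}$. We claim that $\|\xi\|_\infty\le C\|\mathcal L\xi\|_\infty$ uniformly.

Otherwise, by shifting time and extracting a subsequence, we obtain a full orbit and a bounded sequence with $\mathcal L\xi=0$ and $|\xi_0|=1$. The orbit lies in some $W^u(z)\cap W^s(Z)$. For each $v$, the pairing $\langle\xi_s,e^{-\varepsilon s}\mathrm d\varphi_sv\rangle$ does not depend on $s$. By (G1), it vanishes when $v$ is tangent to $W^s(Z)$ or to $W^u(z)$. Transversality gives $\xi_0=0$, a contradiction.

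Apply the claim to $e^{-c|s-s_0|}\xi_s$. For small $c$ the error caused by the weight is absorbed on the left, so
$$|\xi_{s_0}|\le C\sum_se^{-c|s-s_0|}|(\mathcal L\xi)_s|.$$
Summing over $s_0$ gives $\|\xi\|_1\le C_0\|\mathcal L\xi\|_1$. On sequences supported in $\{1,\dots,n\}$, the map $\mathcal L$ is the adjoint of $v\mapsto g$. The lemma follows by duality. ∎

**Proposition 4 (Mass and shape).** *For every $\varepsilon>0$ and all large integers $t$, there is a partition of $M$ into at most $e^{\varepsilon t}$ Borel sets $B$ such that, for all $x\in B$ and $r>0$,*
$$\operatorname{vol}B\le e^{\varepsilon t-t\bar u(x)},\qquad\operatorname{cov}(\varphi_tB,r)\le e^{\varepsilon t}\max_{0\le j\le d}e^{-t\bar\Gamma_j(x)}r^{-j}.\tag{3}$$

*Proof.* It suffices to obtain $C\varepsilon$ in place of $\varepsilon$, with $C$ independent of $\varepsilon$. We will choose a large integer $T$ and then a small $\delta$. We may assume that $T$ divides $t$, since a bounded time changes (3) by bounded factors. Take the partition from (G4) and fix $x\in B$.

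**Step 1: One block of the linear problem.** Put
$$\mu_{i,b}=\exp\Big(-\int_{bT}^{(b+1)T}\gamma_i(x_s)\,ds\Big),\qquad\mu_{0,b}=1 .$$
Call the block $b$ *good* if, for each $i$, the minimum of $1$ and the $i$-th largest singular value of $\mathrm d\varphi_T(x_{bT})$ is at most $2\mu_{i,b}$. At a critical point this minimum equals $\mu_{i,b}$. By continuity and (G3), the number of bad blocks is bounded independently of $x$ and $t$.

For a sequence of vectors along the orbit, let $\|v\|_b=\max_{bT\le s\le t}|v_s|$. Let $V_b$ be the $d$-dimensional space of solutions of $v_{s+1}=A_sv_s$ on $[bT,t]$, with this norm. Put $C_1=4C_0\sqrt d$. We claim that, for a good block and each $i$, the restriction $V_b\to V_{b+1}$ has norm at most $C_1\mu_{i,b}$ on some subspace of dimension $d-i+1$.

The restriction has norm at most $1$, so we may assume $C_1\mu_{i,b}<1$. Then $\mathrm d\varphi_T(x_{bT})$ has norm at most $2\mu_{i,b}$ on a subspace $U$ of dimension $d-i+1$. For $\xi\in U$, take the solution starting at $\xi$ and set it to zero from time $(b+1)T$ onwards. This violates the equation at one step only, by at most $2\mu_{i,b}|\xi|$.

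Lemma 3, applied to an orthonormal basis of $U$, corrects this sequence to some $v^\xi\in V_b$, linearly in $\xi$. The correction has norm at most $\frac12C_1\mu_{i,b}|\xi|$. Hence $\|v^\xi\|_b\ge|\xi|/2$ and $\|v^\xi\|_{b+1}\le\frac12C_1\mu_{i,b}|\xi|$, which proves the claim.

Both norms are within a factor $\sqrt d$ of Euclidean norms, by John's theorem. So the claim bounds the singular values of the restriction. For every $\theta>0$, the image of the ball of radius $2$ is therefore covered by
$$C_2\prod_{i=1}^d\max(1,\mu_{i,b}/\theta)\tag{4}$$
sets of diameter $\theta/2$, with $C_2$ independent of $T$. Choose $T$ so that $C_2\le e^{\varepsilon T}$. For bad blocks, (4) holds with a constant depending on $T$.

**Step 2: Passing to the flow.** Represent $y\in B$ by the sequence $v_s(y)=e^{-\varepsilon s}\exp_{x_s}^{-1}(\varphi_sy)$. A difference $w=v(y)-v(y')$ satisfies $|w_{s+1}-A_sw_s|\le\eta|w_s|$, where $\eta\to0$ as $\delta\to0$. By Lemma 3, $w$ lies within $C_0\eta\|w\|_b$ of $V_b$.

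Choose $\delta$ so that $4C_0\eta\le e^{-T\max\gamma_d}$. Then, for $\theta\in[\mu_{d,b},1]$, any subset of $B$ of $\|\cdot\|_b$-diameter at most $r$ splits into at most (4) sets of $\|\cdot\|_{b+1}$-diameter at most $\theta r$.

Let $\sigma_i=\prod_b\mu_{i,b}$, so that $\sigma_1\cdots\sigma_j=e^{-t\bar\Gamma_j(x)}$. Suppose $\sigma_{j+1}\le r\le\sigma_j$ with $0\le j<d$. Write $r=\sigma_j^\omega\sigma_{j+1}^{1-\omega}$ with $\omega\in[0,1]$, and use $\theta=\mu_{j,b}^\omega\mu_{j+1,b}^{1-\omega}$ in block $b$. This splits $B$ into at most $e^{2\varepsilon t}\sigma_1\cdots\sigma_jr^{-j}$ sets, whose images under $\varphi_t$ have diameter at most $Ce^{\varepsilon t}r$. Subdividing these images proves the covering bound. The case $r<\sigma_d$ follows from $r=\sigma_d$ by subdivision, and the case $r>1$ is trivial.

**Step 3: Volume.** Taking $r=\sigma_d$ gives $\operatorname{vol}(\varphi_tB)\le e^{C\varepsilon t}\sigma_1\cdots\sigma_d$. The divergence of $-\nabla f$ is $u-\Gamma_d$. For small $\delta$, the Jacobian of $\varphi_t$ on $B$ is therefore at least $e^{t\bar u(x)-\varepsilon t}\sigma_1\cdots\sigma_d$. Dividing gives the volume bound. ∎

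For lower bounds we need only orbits that stay near one critical point. The next lemma is the usual invariant cone argument [20].

**Lemma 5 (Near a critical point).** *Let $z\in\mathcal C$ and $0\le m\le d$, and write $\lambda_i=\lambda_i(z)$. If $0<m<d$, assume $\lambda_m>\lambda_{m+1}$. Use normal coordinates at $z$. Let $P$ be the orthogonal projection onto the span $E$ of the first $m$ eigenvectors, and let $P'=I-P$. For $\varepsilon,\theta\in(0,1)$, there is a diffeomorphism $F$ of $T_zM$, equal to $\varphi_1$ near $0$, with the following properties for every integer $t\ge0$.*

*(a) The map $\Psi(x)=PF^tx+P'x$ is a diffeomorphism, with Jacobian within a factor $e^{\varepsilon t}$ of $e^{t(\lambda_1+\dots+\lambda_m)}$.*

*(b) Let $v_s=F^sx-F^sx'$. For each $0\le s\le t$,*
$$\text{either}\quad|v_s|\le\tfrac2\theta e^{(\lambda_{m+1}+\varepsilon)s}|P'v_0|,\qquad\text{or}\quad|P'v_s|\le\theta|Pv_s|\le\theta e^{(\varepsilon-\lambda_m)(t-s)}|Pv_t| .$$
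*For $m=0$ the first alternative holds, and for $m=d$ the second.*

*Proof.* Cut off the nonlinear part of $\varphi_1$, so that $\mathrm dF$ is everywhere as close as we wish to $\operatorname{diag}(e^{\lambda_i})$. The cone $|P'v|\le\theta|Pv|$ is then forward invariant for differences of orbits. Inside it, each step multiplies $|Pv|$ by at least $e^{\lambda_m-\varepsilon}$. Outside it, each step multiplies $|P'v|$ by at most $e^{\lambda_{m+1}+\varepsilon}$. This proves (b).

By induction, $F^s$ maps each plane parallel to $E$ onto a $\theta$-Lipschitz graph over $E$. Each step induces a diffeomorphism of $E$ with derivative close to $\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_m})$. This proves (a). ∎

## 4 Persistent entropy along a gradient flow

Let $X_1,\dots,X_N$ be independent points of $M$ with a common density bounded above and away from zero. We study the cloud
$$Y=\{\varphi_tX_1,\dots,\varphi_tX_N\},\qquad t=t_N,\qquad t_N/\log N\to\tau\in(0,\infty).$$
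An event holds *with high probability* if its probability tends to $1$ as $N\to\infty$.

**Definition 2 (Critical time and dominant points).** For $2\le j\le d$, put $\kappa_j=u+\Gamma_j/(j-1)$. Define
$$\kappa=\min_{z\in\mathcal C,\ j}\kappa_j(z),\qquad\tau_c=1/\kappa\in(0,\infty],\qquad\Lambda(\tau)=\max_{z\in\mathcal C,\ j}\Big(1-\frac1j\Big)\big(1-\tau\kappa_j(z)\big).$$
A critical point is *dominant* if it attains this maximum for some $j$. Let $a_-(\tau)$ and $a_+(\tau)$ be the least and greatest values of $1-\tau u(z)$ over dominant points.

**Remark 1.** For $\tau<\tau_c$ we have $a_-\ge\Lambda>0$. Suppose that, for each $j$, all minimizers of $\kappa_j$ have the same value of $u$, as happens generically. Since $\Lambda$ is a maximum of $d-1$ distinct lines, we then have $a_-=a_+$ except at no more than $d-2$ values of $\tau$.

In the proofs we take $t$ to be an integer. This costs nothing, because flowing for a time less than $1$ keeps the density uniformly bounded above and below. Once a small $\varepsilon$ is fixed, $a\lesssim b$ means that $a\le N^{C\varepsilon}b$ for all large $N$, with $C$ independent of $\varepsilon$.

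**Theorem 1 (Dispersed phase).** *Let $\tau<\tau_c$ and $k\in\{0,1\}$. Then $\log L(D_k(Y))/\log N\to\Lambda(\tau)$ in probability. For every $\omega>0$, with high probability,*
$$a_-(\tau)-\omega\le\frac{\operatorname{PE}(D_k(Y))}{\log N}\le a_+(\tau)+\omega .$$
*In particular, if all dominant points $z$ have the same value of $u$, then*
$$\frac{\operatorname{PE}(D_k(Y))}{\log N}\xrightarrow{\ \mathbb P\ }1-\tau u(z)>0 .$$

*Proof.* **Step 1: Upper bound at each scale.** With the partition of Proposition 4,
$$\mathbb E\operatorname{cov}(Y,r)\le\sum_B\min\{CN\operatorname{vol}B,\ \operatorname{cov}(\varphi_tB,r)\}.$$
For a probability measure $\nu$ on $M$, define
$$\Phi(\nu,\rho)=\min\Big\{1-\tau\nu(u),\ \max_{0\le j\le d}\big(j\rho-\tau\nu(\Gamma_j)\big)\Big\}-\rho .$$
Let $\Phi(\rho)$ be its maximum over measures supported on $\mathcal C$. This is continuous in $\rho$. By (G3), occupation measures of long orbits accumulate only on such measures. So (3) gives, uniformly for $r=N^{-\rho}$ with $0\le\rho\le2$,
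$$r\,\mathbb E\operatorname{cov}(Y,r)\le N^{\Phi(\rho)+o(1)}.\tag{5}$$

Let $\nu$ be supported on $\mathcal C$. If the inner maximum is attained at $j\le1$, then $\Phi(\nu,\rho)\le0<\Lambda$. If it is attained at $j\ge2$, bound the minimum by the average of its two entries with weights $1-1/j$ and $1/j$. This gives
$$\Phi(\nu,\rho)\le(1-1/j)\big(1-\tau\nu(\kappa_j)\big)\le\Lambda .$$
Equality forces $\nu$ to be supported on dominant points and the two entries to agree. Thus $\Phi(\rho)\le\Lambda$, with equality only if $\Lambda+\rho\in[a_-,a_+]$.

By Lemma 1, the bars with lengths in $(4r,8r]$ have total length at most $Cr\operatorname{cov}(Y,r)$. Those of length at most $4N^{-2}$ or more than $4$ contribute $O(1)$. Sum over dyadic $r$ and apply Markov's inequality. With high probability, $L(D_k(Y))\le N^{\Lambda+o(1)}$, and the bars with lengths outside
$$[N^{\Lambda-a_+-\omega},\ N^{\Lambda-a_-+\omega}]\tag{6}$$
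have total length at most $N^{\Lambda-c}$, where $c=c(\omega)>0$.

**Step 2: Possible sites for small cycles.** Fix a dominant point $z$, and evaluate all rates at $z$. Let $j\ge2$ be the largest index attaining $\Lambda$ there. Put
$$a=1-\tau u,\qquad\rho_i=(a+\tau\Gamma_i)/i,\qquad\rho=\rho_j=a-\Lambda\in(0,1).$$
Since $a-\rho_1\le0<\Lambda$, the index $j$ is the largest minimizer of $\rho_i$ over $1\le i\le d$. From $\tau\gamma_i=i\rho_i-(i-1)\rho_{i-1}$ we get
$$\tau\gamma_j\le\rho<\tau\gamma_{j+1}.$$
Here and below, conditions involving $j+1$ are omitted when $j=d$. It follows that $\lambda_j>\lambda_{j+1}$ and $\lambda_1+\dots+\lambda_j=u-\Gamma_j$. Choose a small $\beta>0$ with $\rho+\beta<\tau\gamma_{j+1}$. Set $r=N^{-\rho-\beta}$, and take $\varepsilon$ much smaller than $\beta$.

First apply Lemma 5 with $m$ equal to the number of positive $\lambda_i$. Let $S$ be the preimage under $\Psi$ of the ball of radius $e^{-2\varepsilon t}$ about $0$. By (b) with $x'=0$, its orbits stay within $Ce^{-\varepsilon t}$ of $z$ up to time $t$, so they are orbits of $\varphi_1$. By (a), $\operatorname{vol}S\gtrsim N^{-\tau u}$.

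Now apply Lemma 5 with $m=j$ and a small fixed $\theta$. By (a), the set $P\varphi_tS\subset E$ has $j$-dimensional volume $\gtrsim N^{-\tau\Gamma_j}$. We can therefore choose $x_1,\dots,x_J\in S$ whose images $y_i=\varphi_tx_i$ are $30r$-separated in the Euclidean space, with
$$J\gtrsim N^{-\tau\Gamma_j}r^{-j}=N^{a+j\beta}.$$

Choose $\mathbf e_1,\dots,\mathbf e_4\in E$ that form, as vectors of the Euclidean space, a unit square centred at $0$. For each $i$ and $l$, consider the set of $x$ with
$$|P(F^tx-F^tx_i)-r\mathbf e_l|\le\theta r,\qquad|P'(x-x_i)|\le e^{-\varepsilon t}.$$
By (a), its volume is $\gtrsim r^jN^{-\tau(u-\Gamma_j)}=N^{-1-j\beta}$. By (b), its orbits stay within $C\max(e^{-\varepsilon t},e^{(\gamma_j+\varepsilon)t}r)=o(1)$ of the orbit of $x_i$. So they too are orbits of $\varphi_1$.

At time $t$, the first alternative in (b) would give $|v_t|=o(r)$, which is impossible. Hence $v_t=r\mathbf e_l+O(\theta r)$. For small $\theta$, we conclude that the Euclidean ball of radius $r/100$ about $y_i+r\mathbf e_l$ has mass $m_{i,l}\gtrsim N^{-1-j\beta}$ under the law of $\varphi_tX_1$.

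**Step 3: Lower bound on the total persistence.** Let $Q_i$ be the ball of radius $10r$ about $y_i$, and let $m_i$ be its mass. By (5), the expected number of balls $Q_i$ that meet $Y$ is $\lesssim N^\Lambda/r=N^{a+\beta}$. This is $o(J)$ because $j\ge2$. A ball with $m_i>1/N$ meets $Y$ with probability at least $1-1/e$. So at least half of the balls have $m_i\le1/N$, and we keep only these.

Let $\mathcal E_i$ be the event that $Q_i$ contains exactly four points of $Y$, one in each small ball. Then
$$\mathbb P(\mathcal E_i)=N(N-1)(N-2)(N-3)(1-m_i)^{N-4}\prod_{l=1}^4m_{i,l}\gtrsim N^{-4j\beta}.$$
The same multinomial formula gives $\mathbb P(\mathcal E_i\cap\mathcal E_{i'})\le(1-1/N)^{-8}\mathbb P(\mathcal E_i)\mathbb P(\mathcal E_{i'})$ for $i\ne i'$. By Chebyshev's inequality, $\gtrsim N^{a-3j\beta}$ of these events occur with high probability.

On $\mathcal E_i$, the four points form a quadrilateral with sides in $[0.98r,1.02r]$ and diagonals at least $1.39r$. They are more than $9r$ away from the rest of $Y$. They therefore contribute a bar of length at least $r/3$ in each of the degrees $0$ and $1$. Hence $L(D_k(Y))\gtrsim N^{\Lambda-(3j+1)\beta}$. Since $\beta$ is arbitrary, the first assertion follows.

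**Step 4: Entropy.** Write $\operatorname{PE}=\sum_ip_i\log(L/\ell_i)$. The bars outside (6) have total weight $w\le N^{-c/2}$. There are at most $CN$ of them, so they contribute at most $w\log(CN/w)=o(1)$. For every other bar, $\log(L/\ell_i)/\log N$ lies in $[a_--\omega-o(1),\,a_++\omega+o(1)]$. As $\omega$ is arbitrary, the theorem follows. ∎

We now identify the set onto which the cloud condenses.

**Definition 3 (Surviving graph).** For $\tau>\tau_c$, let
$$K=K_\tau=\bigcup_{z\in\mathcal C:\ \tau u(z)<1}W^u(z).$$

**Remark 2.** If $\tau>\tau_c$ and $\tau u(z)\le1$, then $\tau\kappa_2(z)>1$ forces $\gamma_2(z)>0$. So $z$ is an isolated local minimum, a point on a circle of local minima, or a nondegenerate saddle of index one. In particular, $\tau u(z)=1$ occurs for only finitely many $\tau>\tau_c$.

Each unstable branch of such a saddle is a single orbit in some $W^s(Z)$. Transversality forces $W^s(Z)$ to be open, so the branch ends at a local minimum. Thus $K$ is a compact invariant union of finitely many points, circles and branches of finite length.

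**Theorem 2 (Condensed phase).** *Let $\tau>\tau_c$, with $\tau u(z)\ne1$ for all $z\in\mathcal C$. There are $c>0$ and $q<1$ such that the following hold.*

1. *With high probability, $d_H(Y,K)\le N^{-c}$.*
2. *The lifetimes of $D_1(Y)$ satisfy $\sup_N\mathbb E\sum_i\ell_i^q<\infty$, and $L(D_1(Y))\to L(D_1(K))<\infty$ in probability. If $D_1(K)$ is nonempty, then*
$$\operatorname{PE}(D_1(Y))\xrightarrow{\ \mathbb P\ }\operatorname{PE}(D_1(K))<\infty .$$
3. *If $K$ is finite, statement 2 also holds in degree $0$. If $K$ is infinite, then $\operatorname{PE}(D_0(Y))\ge c\log N$ with high probability.*

*Proof.* Put $\kappa'=\min(\kappa,\min_{\mathcal C\setminus K}u)$ and write $\tau\kappa'=1+\chi$, so that $\chi>0$. The main task, carried out in Steps 1 and 2, is to show that for large $N$
$$\ell\ \mathbb E\operatorname{cov}(Y\setminus K^\ell,\ell)\le N^{-c}\qquad\text{for all }\ell>0.\tag{7}$$

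**Step 1: Itineraries.** Fix a small $\varepsilon$. For a critical point $z\in K$, let $\gamma(z)$ be the least nonzero $\gamma_i(z)$. Let $W_z$ be $K$ if $z$ is a saddle, and the critical component of $z$ if it is a minimum. Near $z$, the set $W_z$ is an invariant submanifold whose normal space at $z$ is spanned by the contracting eigenvectors. Hence, on a small ball $V_z$ about $z$,
$$\operatorname{dist}(\varphi_1y,W_z)\le e^{\varepsilon-\gamma(z)}\operatorname{dist}(y,W_z).\tag{8}$$
Shrink $V_z$ so that each $\lambda_i$ stays within $\varepsilon$ of $\lambda_i(z)$ on $\varphi_{[0,1]}V_z$. If $\lambda_1(z)\ge0$, require also that $F=\varphi_1$ on $V_z$ in Lemma 5, with $m=1$ and $\theta=1/2$.

By (G2), we can cover the local minima by finitely many small balls $U_z$ such that orbits starting in the doubled ball $2U_z$ never leave $V_z$. On $2U_z$ the map $\varphi_s$ is $e^{\varepsilon s}$-Lipschitz, since $\|\mathrm d\varphi_s\|\le\exp\int_0^s\lambda_1$. By compactness there is $\delta_0>0$ such that any point within $\delta_0$ of $K$, and outside the balls about the saddles, enters some $U_z$ in a bounded number of unit steps.

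For an orbit, let $t_1$ be the first integer time at which it lies in one of the balls $U_z$, say $U_{z_2}$. Put $t_1=t$ if this does not happen before $t$, and let $t_2=t-t_1$. Let $t_0$ be the first integer time at which the orbit is within $\delta_0$ of $K$, or $t_1$ if that is smaller.

By (8), the distance to $K$ decreases inside the ball about a saddle. So, apart from a bounded final stretch, the orbit spends the interval $[t_0,t_1]$ near a single saddle $z_1\in K$. Put $h_1=e^{-\gamma_2(z_1)(t_1-t_0)}$, or $h_1=1$ if no saddle is visited. The distance to $K$ is $\lesssim h_1$ at time $t_1$. By the Lipschitz bound and the invariance of $K$, the same is true at time $t$.

Split each set of Proposition 4 according to $t_0,t_1,z_1,z_2$. This leaves $\lesssim1$ pieces $B$. Put $N_B=N\operatorname{vol}B$. Before $t_0$ the orbit is near $\mathcal C\setminus K$ except for a bounded time, by (G3). Also $u(z_1)+\gamma_2(z_1)=\kappa_2(z_1)\ge\kappa'$. Hence (3) gives
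$$N_Bh_1\lesssim Ne^{-\kappa't_1}.\tag{9}$$

**Step 2: The part of the cloud away from $K$.** To prove (7), it suffices to show that
$$w:=\ell\min\{N_B,\ \operatorname{cov}(\varphi_tB\setminus K^\ell,\ell)\}\lesssim N^{-c},$$
with $c$ independent of $\varepsilon$.

**Case 1. $\kappa't_2\le\frac\chi2\log N$.** We have $w=0$ unless $\ell\lesssim h_1$. So $w\lesssim N_Bh_1\lesssim N^{-\chi/2}$ by (9).

**Case 2. $\kappa't_2>\frac\chi2\log N$ and $z_2$ is an isolated minimum.** By (8), $w=0$ unless $\ell\lesssim e^{-\gamma_1(z_2)t_2}\le N^{-c}$. Likewise $e^{-t\bar\gamma_1}\lesssim N^{-c}$. These two bounds settle the case in which the maximum in (3) is attained at $j=0$ or $j=1$. If it is attained at $j\ge2$, a weighted geometric mean gives
$$w\lesssim N_B^{1-1/j}e^{-t\bar\Gamma_j/j}\lesssim\big(Ne^{-t\bar\kappa_j}\big)^{1-1/j}\lesssim N^{-\chi/2},$$
since $\bar\kappa_j\ge\kappa-o(1)$ by (G3).

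**Case 3. $\kappa't_2>\frac\chi2\log N$ and $z_2$ lies on a circle.** Put $h_2=e^{-\gamma_2(z_2)t_2}$. Since $\gamma_2(z_2)=\kappa_2(z_2)\ge\kappa'$, (9) gives $N_Bh_1h_2\lesssim N^{-\chi}$. This settles the range $\ell\lesssim h_1h_2$. Also $w=0$ unless $\ell\lesssim\min(h_1,h_2)$.

Consider the remaining values of $\ell$. A point whose nearest point of $K$ at time $t_1$ lies on the circle ends within $\lesssim h_1h_2$ of $K$, by (8), and may be ignored. For the other points, the nearest point lies on a branch, in $2U_{z_2}$. Cut each branch, from its entry into $2U_{z_2}$ onwards, into $\lesssim h_2/\ell$ arcs of length at most $\ell/h_2$. At time $t_1$, the points attached to one arc form a set of diameter $\lesssim\ell/h_2$.

The speed $|\nabla f|$ is comparable to the distance to the circle. So (8) shows that $\varphi_{t_2}$ shortens the arc to length $\lesssim\ell$. By the Lipschitz bound, the image of the attached set has diameter $\lesssim\ell+h_1\lesssim h_1$.

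By Lemma 5(b), the difference $v$ of two points of this image satisfies $|v|\lesssim\ell$ or $|v|\le2|Pv|$. Slicing along the one-dimensional coordinate $P$ therefore covers the image by $\lesssim h_1/\ell$ sets of diameter $\ell$. Summing over the arcs gives $\operatorname{cov}(\varphi_tB\setminus K^\ell,\ell)\lesssim h_1h_2/\ell^2$. Hence
$$w\lesssim(N_Bh_1h_2)^{1/2}\lesssim N^{-\chi/2}.$$
Taking $\varepsilon$ small proves (7).

**Step 3: Hausdorff convergence.** Putting $\ell=N^{-c/2}$ in (7) shows that $Y\subset K^\ell$ with high probability.

For the converse, let $\Sigma_0$ consist of the circles of minima and, for each saddle $z\in K$, a short closed arc of $W^u(z)$ around $z$, well inside $V_z$. Put $\Sigma_T=\varphi_T\Sigma_0$. By (G1), $K\setminus\Sigma_T$ consists of boundedly many points and arcs of length at most $Ce^{-cT}$, each ending at a minimum.

Let $\varrho=N^{-c_1}$ with $c_1$ small. Let $T=\lfloor c_2\log N\rfloor$, with $c_2$ so small that $T<t$ and $\varphi_T$ is $\varrho^{-1/2}$-Lipschitz. Let $y$ be a minimum or a point of $\Sigma_0$. We claim that the ball of radius $C\varrho$ about $y$ has mass at least $N^{-1+c}$ at time $t-T$.

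For a minimum, the Lipschitz bound gives mass $\gtrsim\varrho^d$. For $y$ on the arc through a saddle $z$, apply Lemma 5 with $m=1$, time $t-T$ and $x'=\varphi_{T-t}y$. The points $x$ with $|\Psi(x)-\Psi(x')|\le\varrho$ follow the orbit of $x'$ within $C\varrho$, and their volume is $\gtrsim\varrho^dN^{-\tau u(z)}$. Since $\tau u(z)<1$, the claim holds for small $\varepsilon$ and $c_1$.

Take a $\varrho$-net of such points $y$. By a union bound, all the corresponding balls are occupied at time $t-T$ with high probability. Applying $\varphi_T$ proves statement 1.

**Step 4: Degree one.** The maps $\varphi_{\pm T}$ have $C^2$ norm at most $Ce^{CT}$. So $\Sigma_T$ satisfies the hypotheses of Lemma 2 with bounded $R$ and $\eta=C^{-1}e^{-CT}$, after enlarging $C$. For small $\ell$, choose $T$ so that $\eta=\ell^{1/4}$, and put $\zeta=\ell^{2/3}$. Then $2\zeta^2/\eta\le\ell$.

Move every point of $Y$ within $\ell$ of $\Sigma_T$ to a nearest point of $\Sigma_T$. The remaining points lie outside $K^\ell$ or within $\ell$ of $K\setminus\Sigma_T$. Replace them by an $\ell$-net with at most $\operatorname{cov}(Y\setminus K^\ell,\ell)+C\ell^{c-1}$ points. By (1) and Lemma 2, there is $q_0<1$ such that
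$$n_1(Y,5\ell)\le C\ell^{-q_0}+C\operatorname{cov}(Y\setminus K^\ell,\ell).\tag{10}$$
For $\ell$ bounded away from zero this follows from Lemma 1.

Combining (7), (10) and the bound $CN$ on the number of bars gives
$$\mathbb E\,n_1(Y,\ell)\le C\ell^{-q_0}+C\min(N,N^{-c}/\ell).$$
Choose $q\in(q_0,1)$ with $q(1+c)>1$. Then
$$\mathbb E\sum_i\ell_i^q=q\int_0^{\operatorname{diam}M}\ell^{q-1}\,\mathbb E\,n_1(Y,\ell)\,d\ell\le C+CN^{1-q(1+c)}\le C .$$

By (1) and statement 1, each ordered lifetime $\ell_i$ converges in probability to the corresponding lifetime of $D_1(K)$, the sequences being padded with zeros. On the event $\sum_i\ell_i^q\le A$, which has probability at least $1-C/A$, we have $\ell_i\le(A/i)^{1/q}$. So the tails of $\sum\ell_i$ and $\sum\ell_i|\log\ell_i|$ are uniformly small. Both series converge in probability to the corresponding series for $K$, which are finite. This proves statement 2.

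**Step 5: Degree zero.** If $K$ is finite, Lemma 1 gives (10) in degree $0$, and the argument of Step 4 applies.

If $K$ is infinite, it has finitely many components, and one of them has positive diameter. By statement 1, all but boundedly many bars of $D_0(Y)$ have length at most $3N^{-c}$. These short bars are the edge lengths of a spanning forest that joins points near that component. So their total length is bounded below. They carry a weight bounded away from zero, and each has $p_i\le CN^{-c}$. This proves statement 3. ∎

**Remark 3 (Mechanism of the transition).** About $N^{1-\tau u(z)}$ trajectories linger near $z$, and they fill a box with sides $N^{-\tau\gamma_i(z)}$. If their spacing resolves $j$ of these sides, their total persistence is about $N^{(1-1/j)(1-\tau\kappa_j(z))}$. The entropy is the logarithm of the size of the population that carries the most persistence, which may be a vanishing fraction of the cloud. The time $\tau_c$ is reached when no population resolves two dimensions.

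**Remark 4 (Order of the transition).** Suppose that a single pair $(z,j)$ is dominant just below $\tau_c<\infty$. Then the limit in Theorem 1 tends to $1-u(z)/\kappa$ as $\tau\uparrow\tau_c$. This is positive, so that condensation is of first order, exactly when $\Gamma_j(z)>0$.

**Remark 5 (Comparison with the hypotheses of [1]).** Below $\tau_c$, any $N^{o(1)}$ bars carry a vanishing share of the mass. Above $\tau_c$, if $D_1(K)$ is nonempty, a fixed number of bars carries any prescribed share less than $1$, with high probability. The condensed regime of [1] also requires a bounded number of bars, obtained there by truncation. The moment bound in Theorem 2 takes the place of that requirement.

## 5 Case studies

### 5.1 Convolutional filters

#### 5.1.1 Model and setup

Consider a convolutional layer with $N$ filters $w_i\in\mathbb R^9$, quadratic activation and sum pooling. Its output on an image $x$ is
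$$h(x)=\sum_i\sum_Q\langle w_i,x_Q\rangle^2,$$
where $x_Q$ runs over the mean-centred $3\times3$ patches. For labels $y=\pm1$, train it by gradient flow on the correlation loss $-\frac12\mathbb E[y\,h(x)]$, from independent isotropic Gaussian filters. Then
$$\dot w_i=Aw_i,\qquad A=\mathbb E\Big[y\sum_Qx_Qx_Q^{\mathsf T}\Big].$$
As in [1, 3], centre and normalize the filters. Weight decay has no effect on the resulting cloud $Y\subset S^7$. Let $\alpha_1\ge\dots\ge\alpha_8$ be the eigenvalues of $A$ on centred patches.

#### 5.1.2 Relation to the general theorems

**Corollary 1 (Emergence of the circle).** *Assume $\alpha_2>\alpha_3$. Then, in probability,*
$$\frac{\operatorname{PE}(D_1(Y))}{\log N}\to1-\tau(\alpha_1-\alpha_2)\qquad\text{if }\ \tau<\frac1{\alpha_1-\alpha_3},$$
$$\operatorname{PE}(D_1(Y))\to0\qquad\text{if }\ \frac1{\alpha_1-\alpha_3}<\tau<\frac1{\alpha_1-\alpha_2},$$
*with $1/0=\infty$. In the second range, $Y$ converges to a great circle, and a single bar carries asymptotically all the persistence.*

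*Proof.* The normalized filters follow the gradient flow of $f(w)=-\frac12\langle w,Aw\rangle$ on $S^7$. This function is Morse–Bott, and its critical components lie in the eigenspaces of $A$.

Consider a point $w$ on an orbit from an eigenvector with eigenvalue $\alpha$ to the eigenspace of $\alpha'\ge\alpha$. The unstable and stable manifolds through $w$ are open subsets of the unit spheres of two linear subspaces. One contains all eigenspaces above $\alpha$, and the other all eigenspaces up to $\alpha'$. These subspaces span the whole space, so Definition 1 holds.

At an eigenvector with eigenvalue $\alpha$,
$$(j-1)\kappa_j=(j-1)\sum_i(\alpha_i-\alpha)_++\sum_{i=2}^{j+1}(\alpha-\alpha_i)_+ .$$
This is convex in $\alpha$. Its slope is $-(j-1)$ just to the left of $\alpha_2$ and at least $1$ just to the right. So, for every $j$, the minimizers have $\alpha=\alpha_2$ and $u=\alpha_1-\alpha_2$. There $\kappa_j$ is the average of $\alpha_1-\alpha_3,\dots,\alpha_1-\alpha_{j+1}$. Hence $\kappa=\alpha_1-\alpha_3$, and Theorem 1 gives the first limit.

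In the second range, $K$ is the unit circle in the plane of the first two eigenvectors. Its degree-one barcode is a single bar from $0$ to $\sqrt3$ [22]. Theorem 2 gives the rest. ∎

The transition is of first order, with a jump of $(\alpha_2-\alpha_3)/(\alpha_1-\alpha_3)$. Its onset depends on the dataset only through the gap $\alpha_1-\alpha_3$.

A symmetry of the data can make the circle permanent. Suppose that the law of labelled images is invariant under quarter turns, and that a leading eigenvector changes sign under a half turn, as edge filters do. Its quarter turn is then an orthogonal eigenvector, so $\alpha_1=\alpha_2$. If $\alpha_2>\alpha_3$, the limit of $\operatorname{PE}/\log N$ is a step function, equal to $1$ before $\tau_c$ and to $0$ after it.

### 5.2 A re-entrant entropy profile

#### 5.2.1 Model and setup

On the flat torus $(S^1)^3\subset\mathbb R^6$, let $f=f_1(\theta_1)+f_2(\theta_2)+f_3(\theta_3)$, where each $f_i$ has exactly two critical points. Let the second derivatives be $1,1,5$ at the minima and $-\frac32,-\frac32,-2$ at the maxima. The flow is Morse–Smale, being a product of such flows.

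#### 5.2.2 Relation to the general theorems

Inspection of the eight critical points gives $\min\kappa_2=2$, attained only at the minimum of $f$. It also gives $\min\kappa_3=3$, attained only at the saddle with $u=2$. Hence $\tau_c=\frac12$ and
$$\Lambda(\tau)=\max\Big\{\tfrac12(1-2\tau),\ \tfrac23(1-3\tau)\Big\}.$$
For $\frac12<\tau<\frac23$, the set $K$ is the union of two coordinate circles. It retracts onto one of them by a $1$-Lipschitz map, so $D_1(K)$ is nonempty. The two theorems give
$$\frac{\operatorname{PE}(D_1(Y))}{\log N}\xrightarrow{\ \mathbb P\ }\begin{cases}1-2\tau,&0<\tau<\frac16,\\[2pt]1,&\frac16<\tau<\frac12,\\[2pt]0,&\frac12<\tau<\frac23.\end{cases}$$
So persistent entropy can jump upwards while $f$ decreases along every trajectory. A rise in entropy, such as the one reported for a second convolutional layer in [1], is compatible with pure gradient dynamics.

## 6 Conclusions

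For ensembles driven by a generic gradient flow, dispersion and condensation follow from the dynamics. The two regimes are separated by a sharp threshold on the time scale $\log N$. The threshold, and the leading order of the entropy before it, depend only on the Hessian spectra at the critical points. They do not depend on the initial density, the embedding, or the way in which the critical points are connected.

The theorems concern independent, noiseless trajectories and complete barcodes. They do not cover the interacting filters, stochastic optimizers and density filtration used in the experiments of [1], so they do not predict the iteration counts measured there. The behaviour inside the critical window, the effect of interactions, and homological degrees above one remain open.
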